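\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rin}{r_{\mathrm{in}}}

\begin{document}

\title{\LARGE \bf Scalable Interval Observers and the Critical Communication Speed\\ for Networked Bounded-Error LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a distributed interval observer can have an error that does not grow with the network. We consider discrete-time linear time-invariant (LTI) networks in which each agent frames its own states, agents communicate along the couplings, and every scalar equation has its own positive noise bound. For $\nu\ge2$ communication rounds per sample, we give an observer that intersects only the measurements and intervals of the last $H$ steps. If any algorithm with $\nu$ rounds has bounded error, this observer is stable for an explicit $H$, and its asymptotic worst-case widths approach the optimum exponentially in $H$. The constants do not involve the size or shape of the graph. We then find the critical number of rounds. Let $\bar a\ge1$ bound the $\infty$-norm of the state matrix, and let $\kappa>1$ bound the optimal centralized error times the largest noise-normalized row norm. A size-independent error is achievable for all such plants if and only if $\bar a\big(\frac{\kappa-1}{\kappa+1}\big)^{\nu-1}<1$. Moreover, a windowed form of collective positive detectability is shown to be necessary, at a radius that is sharp up to one hop. Finally, near-centralized fault detection with bounded delay is possible for all uniformly bounded families of plants on a class of graphs if and only if the class has Yu's property~A.
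\end{abstract}

\section{Introduction}

Power grids, water networks and traffic systems consist of many subsystems, each coupled to a few others. Safe operation calls for guaranteed bounds on every local state. Such bounds are useful only if their width, and the work needed to compute them, stay under control as the network grows.

With bounded disturbances, the tightest bounds come from a \emph{centralized} set-membership filter \cite{MV}, which processes all measurements together. \emph{Distributed interval observers} avoid the fusion center. In the design of Khajenejad, Brown and Mart\'inez \cite{KBM}, agents intersect their intervals during several communication rounds per sample. Stability follows from collective positive detectability over neighborhoods (CPDN), which asks that each state coordinate be contracted by some nearby agent and is checked by local linear programs (LPs). The approach is extended to nonlinear plants with unknown inputs in \cite{KBM2}. CPDN is only sufficient, however, and \cite{KBM} points out that collective observability cannot replace it. This leaves open how many rounds are needed, how much accuracy is lost, and whether local LPs miss plants that a centralized estimator handles well.

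Other results address parts of these questions. Exchanging exact sets gives bounded estimates under collective detectability \cite{Li}, with no claim of uniformity in the network size. Invariant-set and small-gain conditions \cite{Riverso,Gatke} are suited to large networks, but they too are sufficient conditions. For quadratic criteria, optimal gains decay with distance under suitable regularity assumptions \cite{BPD,HV,Shin,Zhou}. Turning such decay into a worst-case bound at each agent requires a sum over neighborhoods, which need not converge when these grow exponentially. Communication speed appears in \cite{BV,WMD} as a condition for convexity or as a design constraint.

\textit{Contributions.} An interval for the whole state grows with the network, so, unlike \cite{KBM}, we let each agent frame only its own states. We assume that agents sharing an equation can communicate and that every equation has its own positive noise bound. In this setting we prove four results.
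\begin{enumerate}
\item With at least two rounds per sample, a finite-horizon intersection observer is stable whenever any algorithm with the same number of rounds has bounded error. It approaches the optimal asymptotic worst-case width of every coordinate (Theorem~\ref{thm:iss}).
\item We find the exact number of rounds that guarantees a size-independent error over all plants with given bounds on the state matrix and on the normalized centralized error (Theorem~\ref{thm:speed}). The lower bound applies to all algorithms, with unlimited messages and memory.
\item A windowed form of CPDN holds at a radius proportional to the centralized error. Local LPs then compute that error with exponential accuracy, by a law that is sharp up to one hop (Theorem~\ref{thm:cpdn}).
\item The first three results hold on every graph. In contrast, near-centralized fault detection with bounded delay, for all uniformly bounded families of plants, is possible exactly on graph classes with property~A (Theorem~\ref{thm:fault}).
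\end{enumerate}

Several tools are borrowed. Exponential weights go back to Combes and Thomas \cite{CT}. Cutoffs localize lower bounds of band operators in \cite{LS}, and \cite{SZ} shows that a related localization needs no property~A in the supremum norm. The link between property~A and localization is known for operator norms \cite{Sako}, and \cite{RWZ} gives related results for constraint satisfaction. The description of property~A by dual flows is due to Bell and Nag\'orko \cite{BN}.

\section{Preliminaries}

This section fixes notation and collects some elementary facts.

\textit{Notation.} Inequalities and absolute values of vectors are taken entrywise. The norm $\|A\|_\infty$ is the largest $1$-norm of a row of $A$, and $0^0\triangleq1$. For $\xi\ge1$ put
\[
q(\xi)\triangleq\frac{\xi-1}{\xi+1}\in[0,1).
\]
Then $\xi(1-q(\xi))=1+q(\xi)$ and $q(\xi)\le e^{-2/\xi}$. Since $e^x-1\ge x$, for every integer $d\ge1$ we have
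\begin{equation}\label{eq:q}
\frac1{1-q(\xi)^d}\le\frac1{1-e^{-2d/\xi}}\le1+\frac{\xi}{2d}.
\end{equation}

\textit{Graph-theoretic Notions.} Graphs $\G=(\mathcal V,\mathcal E)$ are finite, undirected and connected, with $N\ge2$ nodes. The set of nodes within distance $d$ of $i$ is $\mathcal N_i^d$. Define
\begin{equation}\label{eq:alpha}
\alpha_d(\G)\triangleq\min_{p}\max_{\{i,j\}\in\mathcal E}\|p_i-p_j\|_1,
\end{equation}
where each $p_i$ is a probability vector supported on $\mathcal N_i^d$. This number is nonincreasing in $d$. A class $\mathcal F$ of graphs has \emph{property~A} if $\sup_{\G\in\mathcal F}\alpha_d(\G)\to0$ as $d\to\infty$. For bounded degrees, this is the uniform version of Yu's notion \cite{Yu}. Trees and grids of a fixed dimension have it, and expander families do not \cite{NY}.

\textit{Multi-dimensional Intervals.} The half-width of $[\underline x,\overline x]$ in coordinate $s$ is $(\overline x_s-\underline x_s)/2$. We use the following instance of LP duality.

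\begin{prop}\label{prop:dual}
For any matrix $M$, vector $c$ and $b>0$,
\begin{multline*}
\max\{c^\top z:\|Mz\|_\infty\le1,\ \|z\|_\infty\le b\}\\
=\min\{\|\lambda\|_1+b\|\theta\|_1:M^\top\lambda+\theta=c\}.
\end{multline*}
\end{prop}

\section{Problem Formulation}

\noindent\textbf{\textit{System Assumptions.}} The agents are the nodes of $\G$. They monitor the plant
\begin{equation}\label{eq:plant}
\mathcal P:\begin{cases}x_{k+1}=Ax_k+w_k,&|w_k|\le\overline w,\\ y_k=Cx_k+v_k,&|v_k|\le\overline v,\end{cases}
\end{equation}
with $x_0$ in a known interval $\mathcal I_0\subset\mathbb R^n$ of largest half-width $\rin$. A run that satisfies these conditions is \emph{admissible}. Each coordinate $s$ has an owner $o(s)\in\mathcal V$.

\begin{assumption}\label{ass}
All entries of $\overline w$ and $\overline v$ are positive, and $C$ has no zero row. The owners of the coordinates that occur in any one scalar equation of \eqref{eq:plant} are pairwise equal or adjacent. Each output is measured by one of the owners in its equation.
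\end{assumption}

Assumption~\ref{ass} is in force throughout. Its adjacency requirement is met by joining any two agents that share an equation.

At each time the agents measure, run $\nu\ge1$ communication rounds, and then produce their estimates. A measurement taken by $j$ at time $t\le k$ \emph{has reached} $i$ at time $k$ if
\[
\dist(i,j)\le\nu(k-t+1).
\]
An \emph{algorithm of speed $\nu$} is any rule under which the output of each agent is a function of the model and of the measurements that have reached it.

We call $\sigma=(s,t)$ a \emph{site}, and write $x_\sigma=x_{t,s}$. Dividing a scalar equation of \eqref{eq:plant} at a given time by its noise bound gives a \emph{row}
\begin{equation}\label{eq:row}
|m_e^\top x-\eta_e|\le1.
\end{equation}
Here $\eta_e$ is zero for a state row and is the scaled measurement for an output row. A vector $z$ \emph{obeys} the row if $|m_e^\top z|\le1$. We use three constants, all determined by local data:
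\[
L\triangleq\max_e\|m_e\|_1,\quad a\triangleq\max\{1,\|A\|_\infty\},\quad\omega\triangleq\|\overline w\|_\infty.
\]
Note that $L\omega\ge1$. If $z$ obeys the state rows on which the site $(s,t)$ depends over the last $T$ steps, then
\begin{equation}\label{eq:prop}
|z_{t,s}|\le a^T\Big(\max_{s':\,o(s')\in\mathcal N^T_{o(s)}}|z_{t-T,s'}|+T\omega\Big).
\end{equation}

\begin{defn}[Framers]
A \emph{distributed interval framer} is an algorithm in which agent $o(s)$ outputs $\underline x_{k,s}\le x_{k,s}\le\overline x_{k,s}$ on every admissible run. We write $r_{k,s}$ for the half-width and $r_k\triangleq\max_sr_{k,s}$.
\end{defn}

\begin{defn}[Distributed Interval Observer]
A framer is \emph{input-to-state stable} (ISS), and is called a \emph{distributed interval observer}, if $r_k\le c_1\mu^k\rin+c_2$, where $\mu<1$ and $c_2$ scales linearly with the noise bounds.
\end{defn}

To define the benchmark, extend the rows to negative times by time invariance. A \emph{perturbation} is a sequence $(z_t)_{t\le k}$ in $\mathbb R^n$ that vanishes at all sufficiently early times.

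\begin{defn}[Optimal Errors]
Let $u_s^\nu$ be the supremum of $z_{k,s}$ over the perturbations that obey all state rows up to time $k$ and all output rows that have reached $o(s)$ at time $k$. It does not depend on $k$. Let $u_s$ be the same supremum with all output rows up to time $k$ imposed. Put $\gamma_\nu\triangleq\max_su_s^\nu$, and call $\gamma\triangleq\max_su_s$ the \emph{centralized error}.
\end{defn}

A perturbation with a single nonzero entry shows that $1/L\le u_s\le u_s^\nu$. If $\gamma<\infty$, scaling shows that every perturbation satisfies
\begin{equation}\label{eq:gain}
\|z\|_\infty\le\gamma\max_e|m_e^\top z|.
\end{equation}

\begin{prop}\label{prop:lower}
On a noise-free run, every framer of speed $\nu$ has $\liminf_kr_{k,s}\ge u_s^\nu$.
\end{prop}
\begin{proof}
Take a perturbation from the definition of $u_s^\nu$. For large $k$, its shift ending at time $k$ vanishes up to time $0$. Adding it to the run, or subtracting it, gives an admissible run in which the measurement noise cancels every change that has reached $o(s)$. Thus the framers contain both $x_{k,s}\pm z_{k,s}$.
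\end{proof}

\begin{problem}
Determine the speeds $\nu$ at which a bounded centralized error can be turned into a distributed error that is bounded independently of $N$. For those speeds, design an observer that approaches $u_s^\nu$ using data from a bounded neighborhood.
\end{problem}

\section{Proposed Distributed Interval Observer}

We first describe the observer and prove that it is stable and nearly optimal. We then find the critical speed, give a local test for bounded centralized error, and study fault detection.

\subsection{Distributed Observer and its Correctness}

The observer has one parameter, the horizon $H$. Define the \emph{cone}
\[
\K_{i,k}\triangleq\{(s,t):t\le k,\ \dist(i,o(s))\le\nu(k-t+1)+1\}.
\]
It contains the support of every output row that has reached $i$. It also contains the support of the state row that defines any of its sites.

\noindent\textbf{\textit{i) Network Update:}} Agents relay all measurements and framers that are at most $H$ steps old. The framers computed by $j$ at time $t<k$ have reached $i$ at time $k$ if $\dist(i,j)\le\nu(k-t)$.

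\noindent\textbf{\textit{ii) Propagation and Measurement Update:}} Agent $i$ forms a polytope $\X_{i,k}$. Its variables are the sites of $\K_{i,k}$ with $t\ge\max\{0,k-H\}$. Its constraints are those of the following that involve only these variables: the state rows, the output rows and framers that have reached $i$, and the bounds of $\mathcal I_0$. For $o(s)=i$ the agent sets
\begin{equation}\label{eq:update}
\underline x_{k,s}=\min_{x\in\X_{i,k}}x_{k,s},\qquad\overline x_{k,s}=\max_{x\in\X_{i,k}}x_{k,s}.
\end{equation}

\begin{algorithm}[H]
\caption{Interval observer at agent $i$.}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Take the local measurements.
\State Relay data of age at most $H$ for $\nu$ rounds.
\State If $\X_{i,k}=\emptyset$, raise an alarm and stop.
\State Compute the local framers by \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

An agent uses only the model and data within $\nu(H+1)+1$ hops. For fixed $\nu$ and $H$, its memory, traffic and computation are therefore bounded independently of $N$, provided that degrees and local state and output dimensions are bounded.

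\begin{lem}[Framer Construction]\label{lem:correct}
On an admissible run, Algorithm~\ref{alg} raises no alarm and is a distributed interval framer. On any data, increasing $H$ can only shrink the framers and bring an alarm forward.
\end{lem}
\begin{proof}
By induction on $k$, the true trajectory satisfies every constraint of $\X_{i,k}$. For the second claim, a larger horizon imposes more rows and, by induction, smaller framers.
\end{proof}

\subsection{Collective Input-to-State Stability}

The following lemma turns a bounded local solution into a global one without enlarging any noise bound.

\begin{lem}[Cutoff]\label{lem:cut}
Fix a set of sites and a set of rows supported in it. Let $\rho$ assign a nonnegative integer to each site, varying by at most one on the support of each row. Let $d\ge1$, $b\ge1/L$ and $q=q(Lb)$. Suppose that $z$ is defined on $\{\rho\le d\}$, obeys the rows supported there, and has $\|z\|_\infty\le b$. Then
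\[
z'_\sigma\triangleq\begin{cases}(1-q^{d-\rho(\sigma)})z_\sigma,&\rho(\sigma)<d,\\0,&\rho(\sigma)\ge d,\end{cases}
\]
obeys all the rows.
\end{lem}
\begin{proof}
Let $\ell$ be the least value of $\rho$ on the support of row $e$. If $\ell\ge d$, then $m_e^\top z'=0$. Otherwise $z$ obeys $e$. With $h=q^{d-\ell-1}$, the multipliers on the support of $e$ are among
\[
1-\tfrac h2(1+q)\pm\tfrac h2(1-q).
\]
Their midpoint is nonnegative, so
\[
|m_e^\top z'|\le1-\tfrac h2(1+q)+\tfrac h2(1-q)Lb=1.\qedhere
\]
\end{proof}

\begin{thm}[Stability and Near-Optimality]\label{thm:iss}
Let $\nu\ge2$. If $\gamma_\nu=\infty$, no framer of speed $\nu$ is ISS. If $\gamma_\nu<\infty$ and $H\ge H_0\triangleq3+\lceil a^3L\gamma_\nu\rceil$, then Algorithm~\ref{alg} is ISS, with
\begin{equation}\label{eq:iss}
r_k\le2\gamma_\nu+3\omega+2^{-\lfloor k/H_0\rfloor}a^{H_0}(\rin+H_0\omega).
\end{equation}
Moreover, for every coordinate $s$,
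\begin{equation}\label{eq:opt}
\limsup_{k\to\infty}r_{k,s}\le\frac{u_s^\nu}{1-\exp\big(-\frac{H-3}{a^3L(\gamma_\nu+3\omega)}\big)}.
\end{equation}
The bound \eqref{eq:iss} holds on arbitrary data until the first alarm.
\end{thm}
\begin{proof}
The first claim follows from Proposition~\ref{prop:lower}. Assume $\gamma_\nu<\infty$. Let $k\ge H$, $i=o(s)$, $d=H-3$ and $R_k=\max_{k-H\le t<k}r_t$. For $x,x'\in\X_{i,k}$, the vector $z=(x-x')/2$ obeys the rows of $\X_{i,k}$. It is bounded by $R_k$ at every site whose framers have reached $i$.

Take a cone site at a time $t\ge k-d$. The sites at time $t-3$ on which it depends are within
\[
\nu(k-t+1)+4\le\nu(k-t+3)
\]
hops of $i$, so their framers have reached $i$. By \eqref{eq:prop}, $z$ is bounded by $b\triangleq a^3(R_k+3\omega)\ge1/L$ on all cone sites with $t\ge k-d$.

Apply Lemma~\ref{lem:cut} on $\K_{i,k}$ with $\rho(s',t)=k-t$, using the state rows of cone sites and the output rows that have reached $i$. Extend the resulting $z'$ to the sites outside the cone, starting from zero at time $k-d$, by $z'_{t,s'}=(Az'_{t-1})_{s'}$. This gives a perturbation as in the definition of $u_s^\nu$. Since $x,x'$ were arbitrary,
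\begin{equation}\label{eq:step}
r_{k,s}\le\frac{u_s^\nu}{1-q(Lb)^d}.
\end{equation}
By \eqref{eq:q} and $d\ge a^3L\gamma_\nu$, it follows that
\[
r_k\le\gamma_\nu+\tfrac12(R_k+3\omega).
\]
For $k<H$, \eqref{eq:prop} gives $r_k\le a^H(\rin+H\omega)$. Induction on $k$ now proves \eqref{eq:iss} for $H=H_0$, and Lemma~\ref{lem:correct} extends it to $H\ge H_0$. Admissibility of the data was not used.

Scaling all noise bounds scales $\gamma_\nu$ and $\omega$ and leaves $H_0$ unchanged, so \eqref{eq:iss} is an ISS bound. Finally, \eqref{eq:iss} gives $\limsup_kb\le2a^3(\gamma_\nu+3\omega)$. Inserting this in \eqref{eq:step} and using \eqref{eq:q} yields \eqref{eq:opt}.
\end{proof}

\subsection{The Critical Communication Speed}

It remains to decide when $\gamma_\nu$ is controlled by the centralized error. For this we localize in space as well as in time. For $t\le\tau$ put
\[
\rho_{j,\tau}(s,t)\triangleq\max\{\dist(j,o(s)),\tau-t\},
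\]
and define the \emph{window} $\W^d_{j,\tau}\triangleq\{\rho_{j,\tau}\le d\}$. By Assumption~\ref{ass}, $\rho_{j,\tau}$ varies by at most one on the support of each row up to time $\tau$.

\begin{lem}[Localization]\label{lem:loc}
Let $L\gamma\le\kappa<\infty$, $d\ge1$ and $o(s)=j$. Suppose that $z$ obeys the rows supported in $\W^d_{j,\tau}$ and is bounded by $b$ there.
\begin{enumerate}
\item[(i)] If $b\ge1/L$, then $|z_{\tau,s}|\le u_s/(1-q(Lb)^d)$.
\item[(ii)] If $q(\kappa)<p<1$, then $\zeta\triangleq\kappa\frac{1-p}{1+p}<1$ and
\[
|z_{\tau,s}|\le\frac\gamma{1-\zeta}+\kappa p^{d-1}b.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is Lemma~\ref{lem:cut} with $\rho=\rho_{j,\tau}$ and all rows up to time $\tau$.

For (ii), let $z'_\sigma=p^{\rho(\sigma)}z_\sigma$ where $\rho(\sigma)<d$, and $z'_\sigma=0$ elsewhere. Put $S=\|z'\|_\infty$. Let $\ell$ be the least value of $\rho$ on the support of row $e$. If $\ell\ge d-1$, then $|m_e^\top z'|\le Lp^{d-1}b$. If $\ell\le d-2$, let $h=2p^{\ell+1}/(1+p)\le1$ be the harmonic mean of $p^\ell$ and $p^{\ell+1}$. On the support of $e$,
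\[
|z'_\sigma-hz_\sigma|=\frac{1-p}{1+p}|z'_\sigma|,
\]
and hence $|m_e^\top z'|\le1+L\frac{1-p}{1+p}S$. Now \eqref{eq:gain} gives
\[
S\le\max\{\gamma+\zeta S,\ \kappa p^{d-1}b\}.
\]
The claim follows because $|z_{\tau,s}|\le S$.
\end{proof}

Both parts take a maximum over rows and never a sum. This is why the growth of the graph plays no role.

\begin{thm}[Critical Speed]\label{thm:speed}
Fix $\bar a\ge1$ and $\kappa>1$, and let $\nu_*\ge2$ be the least integer with
\begin{equation}\label{eq:critical}
\bar a\left(\frac{\kappa-1}{\kappa+1}\right)^{\nu_*-1}<1.
\end{equation}
Consider all plants, on all graphs, with $a\le\bar a$ and $L\gamma\le\kappa$.
\begin{enumerate}
\item[(i)] There is $K=K(\bar a,\kappa)$ such that, for each such plant and each $\nu\ge\nu_*$, we have $\gamma_\nu\le K(\gamma+\omega)$ and
\[
u_s^\nu\le\frac{u_s}{1-\exp\big(-\frac{2\nu}{KL(\gamma+\omega)}\big)}\quad\text{for all }s.
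\]
\item[(ii)] If $\nu<\nu_*$, there are such plants on path graphs for which $\gamma$, $\omega$ and $L$ are bounded but $\gamma_\nu\to\infty$ as $N\to\infty$. The growth is exponential in $N$ if $\bar a\,q(\kappa)^{\nu-1}>1$.
\end{enumerate}
\end{thm}
\begin{proof}
We prove (i) here and (ii) in Example~1. Choose $p\in(q(\kappa),1)$ with $\bar ap^{\nu_*-1}<1$. Then choose $T\ge2$ so large that $d\triangleq(\nu_*-1)T-1$ satisfies
\[
\bar a^T\kappa p^{d-1}\le\tfrac12.
\]
These choices depend only on $\bar a$ and $\kappa$.

Let $i=o(s)$, let $z$ be a perturbation from the definition of $u_s^\nu$, and let $Z$ be the maximum of $|z|$ on $\K_{i,k}$. It is attained, say at time $t$. Apply \eqref{eq:prop} to the maximizing site and put $\tau=t-T$. Each owner $j$ that occurs on the right side satisfies
\begin{align*}
\dist(i,j)+d&\le\nu(k-t+1)+1+T+(\nu-1)T-1\\&=\nu(k-\tau+1).
\end{align*}
Thus $\W^d_{j,\tau}$ lies in the cone, and all its output rows have reached $i$. Lemma~\ref{lem:loc}(ii) gives
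\[
Z\le\bar a^T\Big(\frac\gamma{1-\zeta}+\kappa p^{d-1}Z+T\omega\Big).
\]
Hence $Z\le K(\gamma+\omega)$ with $K=2\bar a^T\max\{T,1/(1-\zeta)\}$, which proves the first bound.

The window $\W^\nu_{i,k}$ also lies in the cone, and all its output rows have reached $i$. Lemma~\ref{lem:loc}(i) with $b=K(\gamma+\omega)$, together with \eqref{eq:q}, proves the second bound.
\end{proof}

Condition \eqref{eq:critical} can be read as follows. In each step an error can grow by the factor $\bar a$ and move one hop. One round compensates for the motion, and each further round reduces the influence of unseen errors by the factor $q(\kappa)$.

\subsection{Distributed Verification of Detectability}

The constant $\gamma$ is defined through the whole network. We now show that local LPs determine it. Let $M$ have as its rows the vectors $m_e^\top$ supported in $\W^d_{o(s),k}$. A \emph{certificate of radius $d$} for $s$ is a pair $(\lambda,\theta)$ such that
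\begin{equation}\label{eq:cert}
z_{k,s}=\lambda^\top Mz+\theta^\top z
\end{equation}
for all vectors $z$ on this window. By time invariance, the choice of $k$ is immaterial.

\begin{defn}[Windowed CPDN]
The plant satisfies \emph{CPDN at radius $d$} if every coordinate has a certificate of radius $d$ with $\|\theta\|_1<1$. Its \emph{local gain} is
\[
\beta_d\triangleq\max_s\ \inf\frac{\|\lambda\|_1}{1-\|\theta\|_1},
\]
where the infimum is over such certificates, and $\inf\emptyset=\infty$.
\end{defn}

The condition in \cite{KBM} has the same form. There, $\lambda$ collects observer gains acting on one agent's outputs at two consecutive times, and $\theta$ is a row of the error matrix.

For $b\ge1/L$ and $q=q(Lb)$, define
\begin{equation}\label{eq:psi}
\psi_d(b)\triangleq b(1-q^d)=\frac{1+q}{L}\sum_{\ell=0}^{d-1}q^\ell.
\end{equation}
This function increases strictly and continuously from $1/L$ to $\psi_d(\infty)\triangleq2d/L$.

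\begin{thm}[Necessity of Windowed CPDN]\label{thm:cpdn}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Every plant has $\gamma\le\beta_d$.
\item[(ii)] If $d>L\gamma/2$, then CPDN holds at radius $d$ and $\psi_d(\beta_d)\le\gamma$. In particular,
\[
\beta_d\le\frac{\gamma}{1-e^{1-2d/(L\gamma)}}.
\]
\item[(iii)] For every $L>0$ and $b\in(1/L,\infty]$, some plant on a $4$-regular graph has this constant $L$, $\beta_d\ge b$ and $\gamma\le\psi_{d+1}(b)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let a perturbation $z$ obey all rows. At a site where $|z|$ is largest, \eqref{eq:cert} gives $\|z\|_\infty\le\|\lambda\|_1+\|\theta\|_1\|z\|_\infty$. Hence $\|z\|_\infty\le\beta_d$.

(ii) Since $1/L\le\gamma<2d/L$, there is a unique $b_*$ with $\psi_d(b_*)=\gamma$. Let $b>b_*$. By Proposition~\ref{prop:dual} and Lemma~\ref{lem:loc}(i), the local LP
\begin{equation}\label{eq:lp}
\min\ \|\lambda\|_1+b\|\theta\|_1\quad\text{subject to \eqref{eq:cert}}
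\end{equation}
has value at most $\gamma b/\psi_d(b)<b$. Its solution therefore has $\|\theta\|_1<1$ and $\|\lambda\|_1/(1-\|\theta\|_1)<b$. Letting $b\downarrow b_*$ gives $\beta_d\le b_*$, that is, $\psi_d(\beta_d)\le\gamma$.

By \eqref{eq:q}, this implies $1/\beta_d\ge1/\gamma-L/(2d)$. Hence
\[
q(L\beta_d)^d\le e^{-2d/(L\beta_d)}\le e^{1-2d/(L\gamma)},
\]
which gives the last bound. Part (iii) is proved in Example~2.
\end{proof}

To certify $\gamma<b$, it thus suffices that each agent find a value below $b$ in \eqref{eq:lp} for each of its coordinates. The test succeeds as soon as $\psi_d(b)>\gamma$.

\begin{cor}
For a family of plants over which $a$, $L$ and $\omega$ are bounded, the following are equivalent.
\begin{enumerate}
\item[(a)] The centralized error $\gamma$ is bounded over the family.
\item[(b)] CPDN holds at a common radius with bounded local gain.
\item[(c)] For some common $\nu$ and $H$, Algorithm~\ref{alg} is ISS with common constants.
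\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:cpdn} gives (a)$\Leftrightarrow$(b). Theorems~\ref{thm:speed} and~\ref{thm:iss} give (a)$\Rightarrow$(c), and Proposition~\ref{prop:lower} gives (c)$\Rightarrow$(a).
\end{proof}

\subsection{Distributed Fault Detection}

An alarm proves that the data contradict the model. We now ask whether the agents notice every significant contradiction. The measurements up to time $k$ are \emph{$\Lambda$-consistent} if some trajectory starting in $\mathcal I_0$ satisfies all rows \eqref{eq:row} up to time $k$ with right side $\Lambda$. A \emph{false alarm} is an alarm on an admissible run. A family of plants is \emph{uniform} if $a$, $L$, $\omega$, $\rin$ and $\gamma_\nu$ are bounded over it.

\begin{thm}[Fault Detection and Property A]\label{thm:fault}
Let $\nu\ge2$, and consider plants on a class $\mathcal F$ of graphs.
\begin{enumerate}
\item[(i)] Suppose that $\mathcal F$ has property~A. For every uniform family and $\varepsilon>0$ there are $H$ and $d$ such that Algorithm~\ref{alg} raises an alarm by time $k+d$ whenever the measurements up to time $k$ are not $(1+\varepsilon)$-consistent.
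\item[(ii)] Suppose that $\mathcal F$ lacks property~A. For every $\Lambda\ge1$ there is a uniform family with the following property. For every $T$, some member has measurements that are not $\Lambda$-consistent at time $0$, yet no algorithm of speed $\nu$ without false alarms raises an alarm on them by time $T$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Take $d\ge2$, and take $H\ge2d$ that is at least $H_0$ for every member. Suppose that there is no alarm up to time $k+d$. By \eqref{eq:iss}, all half-widths are at most a constant $b$ that depends only on the family.

For $l\in\mathcal V$ and $0\le\tau\le k$, restrict a point of $\X_{l,\tau+d}$ to the sites of $\W^d_{l,\tau}$ with nonnegative time. The resulting vector $x^{l,\tau}$ satisfies all rows \eqref{eq:row} supported on these sites and lies in all their framers.

We glue these vectors together. Let $(p_j)$ attain $\alpha_{d-1}(\G)$, and let $U$ be uniform on $\{1,\dots,d-1\}$. For $\sigma=(s,t)$ with $0\le t\le k$, let $\pi_\sigma$ be the product of $p_{o(s)}$ and the law of $\min\{t+U,k\}$. If $\sigma$ and $\sigma'$ occur in a common row, that row is supported in $\W^d_{l,\tau}$ whenever $\pi_\sigma(l,\tau)>0$, and
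\[
\|\pi_\sigma-\pi_{\sigma'}\|_1\le\delta\triangleq\alpha_{d-1}(\G)+\frac2{d-1}.
\]
Define $x_\sigma=\sum_{l,\tau}\pi_\sigma(l,\tau)x_\sigma^{l,\tau}$. Then $x_0\in\mathcal I_0$.

Fix a row $e$ and a site $\sigma_0$ in it. Using the weights $\pi_{\sigma_0}$ at every site of $e$ gives a vector that satisfies \eqref{eq:row}, by convexity. Each of its entries differs from that of $x$ by at most $b\delta$, because the values being averaged lie in an interval of half-width at most $b$. Hence $|m_e^\top x-\eta_e|\le1+Lb\delta$. By property~A, $Lb\delta\le\varepsilon$ over the whole family once $d$ is large. The measurements are then $(1+\varepsilon)$-consistent.

(ii) There is $\alpha\in(0,2)$ such that, for every $d$, some $\G\in\mathcal F$ has $\alpha_d(\G)>\alpha$. Take such a graph for $d=\nu(T+1)$.

Let $\alpha'$ be the value of \eqref{eq:alpha} when the entries of $p_i$ still sum to one but may be negative. Since then $\|p_i\|_1\ge1$, replacing $p_i$ by $|p_i|/\|p_i\|_1$ at most doubles each difference. Thus $\alpha'>\alpha/2$.

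The objective in \eqref{eq:alpha} is the maximum of
\[
\sum_{i}\sum_lp_i(l)\sum_{j:\{i,j\}\in\mathcal E}f^l_{ij}
\]
over probability vectors $(c_{ij})$ on $\mathcal E$ and flows $f^l_{ij}=-f^l_{ji}$ with $|f^l_{ij}|\le c_{ij}$, one flow for each $l\in\mathcal V$. By LP duality, for some $(c,f)$ the infimum of this expression over the signed vectors $p$ equals $\alpha'$. As the infimum is finite, $\sum_jf^l_{ij}$ takes a single value $g_i$ for all $l\in\mathcal N_i^d$, and $\sum_ig_i=\alpha'$. Put $c_i=\sum_jc_{ij}$. Then $\sum_ic_i=2$, and $g_i=0$ whenever $c_i=0$.

Let agent $i$ own one coordinate $x_{ij}$ for each neighbor $j$. Take $A=0$, $\overline w=\mathbf 1$, $\mathcal I_0=[-1,1]^n$ and $L=8\Lambda/\alpha$. The outputs are
\[
y_i=\sum_j\frac{c_{ij}}{c_i}x_{ij}+v_i,\qquad y_{ij}=\frac{x_{ij}+x_{ji}}2+v_{ij},
\]
one for each node with $c_i>0$ and one for each edge, all with noise bound $1/L$. Since $\gamma_\nu\le1$, these plants form a uniform family as $T$ varies.

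Consider the constant data $y_i=g_i/c_i$ and $y_{ij}=0$. For each agent $l$, the constant trajectory $x_{ij}=f^l_{ij}/c_{ij}$, with $0/0=0$ and $v=0$, is admissible. It reproduces all the data measured in $\mathcal N_l^d$. No other data reach $l$ by time $T$, so $l$ cannot raise an alarm. On the other hand, $\Lambda$-consistency at time $0$ would give
\[
\alpha'=\sum_ic_iy_i=\sum_ic_iv_i-2\!\!\sum_{\{i,j\}\in\mathcal E}\!\!c_{ij}v_{ij}\le\frac{4\Lambda}L=\frac\alpha2,
\]
a contradiction.
\end{proof}

The data in (ii) describe a leak spread over a flow network. Every neighborhood can attribute its share of the leak to flow across its boundary, while the network as a whole cannot.

\section{Examples}

The two examples below are solved exactly. They complete the proofs of Theorems~\ref{thm:speed} and~\ref{thm:cpdn}.

\noindent\textit{Example 1 (proof of Theorem~\ref{thm:speed}(ii)):} Let $q=q(\kappa)$ and $N=\nu(P+1)+2$ for an integer $P\ge0$. On the path with agents $0,\dots,N-1$, consider
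\begin{align*}
x_{k+1,j}&=\bar a\,x_{k,j+1}+w_{k,j},&|w_{k,j}|&\le1+\bar a,\\
y_{k,j}&=x_{k,j}-q\,x_{k,j+1}+v_{k,j},&|v_{k,j}|&\le1,
\end{align*}
where $x_{k,N}\equiv0$, and agent $j$ owns $x_{k,j}$ and measures $y_{k,j}$. Here $a=\bar a$ and $L=1+q$. Back substitution in the output rows gives $\gamma\le1/(1-q)$, so $L\gamma\le\kappa$.

Fix $k$ and $m\in\{0,\dots,P\}$, and put $J=\nu(m+1)+1$. At time $k-m-1$, apply the disturbance $q^{J-j}$ at the agents $j\le J$. At time $k-m+\ell$, for $0\le\ell\le m$, its response is $\bar a^\ell q^{J-\ell-j}$ for $j\le J-\ell$ and zero beyond. The only output affected at that time is measured by agent $J-\ell$. Since $J-\ell>\nu(m-\ell+1)$, it has not reached agent $0$ at time $k$.

Different values of $m$ use disturbances at different times, so the responses can be added. Evaluating their sum at agent $0$ and time $k$ gives
\[
\gamma_\nu\ge q^{\nu+1}\sum_{m=0}^{P}(\bar aq^{\nu-1})^m.
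\]
For $\nu<\nu_*$ we have $\bar aq^{\nu-1}\ge1$, so the right side diverges as $P\to\infty$. It does so exponentially if $\bar aq^{\nu-1}>1$.\hfill$\square$

For instance, $\bar a=2$ and $\kappa=19$ give $q=0.9$ and a centralized error of at most $10$. Eight rounds per sample keep the error of Algorithm~\ref{alg} bounded for all $N$, with a fixed horizon. With seven rounds, every algorithm has an error of order at least $1.06^{N/7}$.

\noindent\textit{Example 2 (proof of Theorem~\ref{thm:cpdn}(iii)):} Let $D=d+1$ and $q=q(Lb)$, with $q=1$ if $b=\infty$. The graph is the grid $\mathbb Z^2$ modulo the lattice generated by $(D,D)$ and $(D,-D)$. Nonzero vectors of this lattice have $1$-norm at least $2D$. A state is a function on $\mathbb Z^2$ with
\[
x(j+(D,D))=x(j),\qquad x(j+(D,-D))=-x(j),
\]
so it has one coordinate per agent. Take $A=I$ with disturbance bound $2/L$. With $\mathbf e_1,\mathbf e_2$ the unit vectors of $\mathbb Z^2$, take the outputs
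\[
\frac L{1+q}\big(x(j)-q\,x(j+\mathbf e_h)\big),\qquad h=1,2,
\]
with noise bound $1$. Every row has $1$-norm $L$.

If $z$ obeys all output rows, summing along a line and using \eqref{eq:psi} gives
\[
|z(j)-q^Dz(j+D\mathbf e_h)|\le\psi_D(b),\qquad h=1,2.
\]
Since $z(j+D\mathbf e_1)=-z(j+D\mathbf e_2)$, averaging the two bounds yields $\gamma\le\psi_{d+1}(b)$.

Because $2d+1<2D$, each ball of radius $d$, with all its edges, is a copy of a ball in $\mathbb Z^2$. Let $b'\le b$ be positive and finite. The function equal to $b'$ on this copy at all times obeys every row of the window, since $Lb'(1-q)\le1+q$. Every certificate therefore satisfies $b'\le\|\lambda\|_1+b'\|\theta\|_1$, and so $\beta_d\ge b$.\hfill$\square$

For $b=\infty$, this plant is observable and has $L\gamma/2\le d+1$, yet CPDN fails at radius $d$. Thus the radius in Theorem~\ref{thm:cpdn}(ii) is sharp up to one hop.

\section{Conclusion and Future Work}

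For LTI networks under Assumption~\ref{ass} with bounded local constants, a bounded centralized error is enough for a distributed interval observer whose accuracy and horizon do not depend on the network. The number of rounds per sample that this requires in the worst case is given exactly by \eqref{eq:critical}, and the centralized error can be verified by local LPs. These results hold on every graph, whereas near-centralized fault detection with bounded delay requires property~A.

Some limits remain. The threshold \eqref{eq:critical} is exact for a class of plants, and a particular plant may need fewer rounds. The size of the local LP is independent of $N$ under bounded degrees and local dimensions, but it can be exponential in $\nu H$. Reducing this cost, allowing noise-free equations, and treating nonlinear plants are left for future work.

\end{document}
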